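# K-user Symmetric Interference Channels with Rational Gains: Degrees of Freedom with Many Users

Claude

*Autonomous unpublished manuscript*

*Abstract*—In this work, we ask how the degrees of freedom of the real symmetric $K$-user Gaussian interference channel grow with $K$ when the cross gains are $1$ and the direct gain $b$ is rational. For every integer $b\ge2$, the sum capacity is at most $\frac{b^2}{4}\log(1+2KP)$ for all $K$ and all powers $P$. The degrees of freedom are therefore bounded in $K$, and for $b=2$ they converge to exactly $2$. For a fixed non-integer $b=p/q$ in lowest terms, they equal $(2+o(1))K\log q/\log K$, with or without secrecy constraints. We also find the leading term of their gap to $K/2$ as $K\to\infty$, uniformly over all nonzero rational gains. For negative integers, we show that the order of growth lies between $\log K$ and $\sqrt K$.

## I. INTRODUCTION

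Interference alignment suggests that a crowded channel need not be a poor one. If the interfering signals lie on a common lattice, a receiver has to resolve only their sum. The same sum helps to hide each message from the unintended receivers.

Reference [1] develops this idea for the symmetric channel with direct gain $b$ and unit cross gains. It observes that, under very strong interference, the price each user pays for secrecy disappears as $K\to\infty$. Following [2], [3], it also uses layered codes to obtain degrees of freedom and secure degrees of freedom as functions of $b$, working with three users. This leads us to ask what becomes of these functions when $K$ is large.

Let $D_K(b)$ and $D^s_K(b)$ denote the sum degrees of freedom without and with secrecy. For irrational $b$, we have $D_K(b)=K/2$ [4], [5]. For rational $b$, reference [4] proves $D_K(b)<K/2$ by averaging a three-user bound, so the resulting bound is still linear in $K$. References [5], [6] sharpen this approach, and [6] expresses the degrees of freedom as an optimization over entropies of sums. Generalized degrees of freedom are found in [7], and the approximate capacity outside an outage set of gains in [8]. Reference [9] gives upper bounds for large $K$ that do not distinguish rational from irrational gains. The secure degrees of freedom are known for generic channel matrices [10]. To our knowledge, the published bounds do not determine the growth of $D_K(b)$ at any nonzero rational $b$ except $b=1$, where $D_K(1)=1$.

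In this paper, we prove the following behavior for fixed $b$ and $K\to\infty$.

| Direct gain | $D_K(b)$ and $D_K^s(b)$ |
|---|---|
| integer $b\ge2$ | at most $b^2/2$ |
| $p/q$ in lowest terms, $q\ge2$ | $(2+o(1))K\log q/\log K$ |
| negative integer | $\Omega(\log K)$ and $O(\sqrt K)$ |

Thus $D_K(3/2)$ grows almost linearly, with a leading constant that depends only on the denominator, while $D_K(2)$ never exceeds $2$. We show that $2$ is its limit. The converse rests on splitting a received signal into several unit-gain observations, each disturbed by a different group of interferers.

The same tool handles gains that vary with $K$. Uniformly over nonzero $p/q$ in lowest terms,

$$\frac K2-D_K(p/q)=(1+o(1))\,\frac K2\cdot\frac{\log K}{\log K+4\log M},\qquad M=\max\Big\{q,\frac{|p|}{\sqrt K}\Big\}. \tag{1}$$

Section II gives the model, and Section III the coding scheme. Section IV treats positive integer gains, and Section V the other rational gains. Section VI proves (1). Section VII lists what remains open.

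## II. SYSTEM MODEL

### A. Channel

There are $K\ge3$ users, and destination $i$ receives

$$Y_i=bX_i+\sum_{j\ne i}X_j+Z_i, \tag{2}$$

where $Z_i$ is standard Gaussian noise. Unless stated otherwise, $b=p/q\neq0$ is in lowest terms, with $q\ge1$. Source $i$ encodes a uniform message $W_i$ into $X_i^N$, subject to $E\|X_i^N\|^2\le NP$. It may use private randomness. All messages and private random variables are independent. As in [1], the secrecy constraint is $\frac1NI((W_j)_{j\ne i};Y_i^N)\to0$ for every $i$.

Logarithms are natural, and $C(x)=\frac12\log(1+x)$. Let $C_\Sigma$ be the sum capacity without secrecy, and let $D_K(b)=\limsup_{P\to\infty}C_\Sigma/(\frac12\log P)$. Imposing secrecy defines $D_K^s(b)\le D_K(b)$. Since a user can stay silent, $D_K(b)$ is nondecreasing in $K$.

### B. Entropy Inequalities

For discrete random vectors of finite entropy, define

$$\rho(U,V)=H(U+V)-H(V)=I(U;U+V).$$

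This is always evaluated on independent copies, so it depends only on the two laws. It is unchanged when both arguments are multiplied by the same nonzero number. For independent $U,V,T$,

$$\rho(U,V+T)\le\rho(U,V), \tag{3}$$
$$\rho(U+T,V)\le\rho(U,V)+\rho(T,V), \tag{4}$$
$$\rho(\pm U,T)\le\rho(U,V)+\rho(V,T). \tag{5}$$

These inequalities are standard [11], [12]. Data processing gives (3), and (4) follows from it. For the plus sign in (5), use $H(U+T)\le H(U+V+T)$ and (3). For the minus sign, use

$$H(U+V)+H(T+V)\ge H(T-U)+H(U+V\mid T-U)\ge H(T-U)+H(V).$$

By (3), the entropy of an i.i.d. sum is concave in the number of summands.

Next, let $U,V_1,\dots,V_k$ be independent, not necessarily discrete. For scalars $a_l$, the observations $a_lU+V_l$ are conditionally independent given $U$. Hence

$$I\Big(U;\sum_l(a_lU+V_l)\Big)\le\sum_lI(U;a_lU+V_l). \tag{6}$$

Data processing is used in a similar way for Fisher information in [13].

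Finally, we recall two maximum entropy bounds for an integer-valued $U$:

$$H(U)\le\tfrac12\log\big(2\pi e(\operatorname{Var}U+\tfrac1{12})\big), \tag{7}$$
$$H(U)\le(1+\mu)\log(1+\mu)-\mu\log\mu\quad\text{if }U\ge0,\ EU\le\mu. \tag{8}$$

## III. ACHIEVABLE RATES AND SECRECY RATES

Let $U_1,\dots,U_K$ be i.i.d., nonconstant and integer-valued, with finite support. Put

$$S=U_2+\dots+U_K,\qquad V=bU_1+S,\qquad d=\frac{I(U_1;V)}{H(V)}=\frac{H(V)-H(S)}{H(V)}. \tag{9}$$

Without secrecy, the achievability of $Kd$ degrees of freedom is a case of [6]. We give a direct construction, to which random binning can be added as in [1], [14]. By symmetry, it suffices to study destination 1.

### A. Source Node

Fix $\epsilon>0$ and let $P$ be large. Choose a prime $Q\in[\sqrt P/2,\sqrt P]$, and let $n=\lfloor\log Q/(H(V)+2\epsilon)\rfloor$. Consider $n$ independent copies of the variables in (9).

For large $Q$, distinct values of $qV^n$ remain distinct modulo $Q$. A uniformly chosen linear map $\psi:\mathbb F_Q^n\to\mathbb F_Q$ confuses two such values with probability $1/Q$. The typical set of $V^n$ has at most $e^{n(H(V)+\epsilon)}\le Qe^{-n\epsilon}$ elements. We can therefore fix $\psi$ so that $V^n$ is recoverable from $\psi(qV^n)$ with error probability tending to zero.

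The scalar input distribution of source $j$ is that of $X_j=\psi(U_j^n)\in\{0,\dots,Q-1\}$. Note that $X_j^2\le P$.

### B. Destination Node

Let $G=pX_1+q\sum_{j\ge2}X_j$, so that $G\equiv\psi(qV^n)\pmod Q$. By Fano's inequality,

$$I(X_1;G)\ge H(\psi(qV^n))-H(\psi(qS^n))\ge n\big(H(V)-H(S)\big)-o(n).$$

Since $qY_1=G+qZ_1$, we have $H(G\mid Y_1)\le H(\lfloor qZ_1\rfloor)=O(1)$. Thus

$$I(X_1;Y_1)\ge\Big(\frac{H(V)-H(S)}{H(V)+2\epsilon}-o(1)\Big)\tfrac12\log P. \tag{10}$$

With independent i.i.d. codebooks, every user achieves any rate below $I(X_1;Y_1)$ by treating interference as noise.

### C. Equivocation Rate

For $A\subseteq\{2,\dots,K\}$, let $T_A=\sum_{j\in A}X_j$. Write $T=T_{\{2,\dots,K\}}$, and set

$$R'=\frac{H(T)}{K-1}\le\frac{\log(KQ)}{K-1}.$$

Assign $L=\lceil e^{NR'}\rceil$ codewords to each message, and send one of them at random. Let $\mathcal C$ denote the codebooks and $W=(W_2,\dots,W_K)$. Then

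$$I(W;Y_1^N\mid\mathcal C)\le I(W;T^N\mid\mathcal C)\le NH(T)-H(T^N\mid W,\mathcal C). \tag{11}$$

Given $W$ and $\mathcal C$, the probability $\pi$ of the observed $T^N$ is the fraction of the $L^{K-1}$ index tuples that produce it. Group these tuples by the set $A$ of users at which they differ from the true tuple. Averaging over the codewords that were not sent gives

$$E[\pi\mid\text{sent codewords}]\le\sum_AL^{-(K-1-|A|)}P_A(T_A^N),$$

where $P_A$ is the law of $T_A^N$. Jensen's inequality and the $L^1$ law of large numbers yield

$$H(T^N\mid W,\mathcal C)=E[-\log\pi]\ge N\min_A\big\{(K-1-|A|)R'+H(T_A)\big\}-o(N).$$

By concavity, $H(T_A)\ge|A|R'$. The minimum is therefore at least $H(T)$, and (11) is $o(N)$.

Hence some sequence of codebooks makes all $K$ error probabilities and all $K$ normalized leakages vanish. Each user gives up the rate $R'$. Letting $\epsilon\to0$ in (10), we obtain the following lemma.

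*Lemma 1:* With $d$ as in (9), $D_K(b)\ge Kd$ and $D_K^s(b)\ge Kd-\frac K{K-1}$.

## IV. POSITIVE INTEGER GAINS

In this section, $b\ge2$ is an integer.

### A. Upper Bound

Fix a code of length $N$ and omit the superscript $N$. For a set $A$ of users, let $S_A=\sum_{j\in A}X_j$. Let $\tilde Z$ be Gaussian noise with covariance $I/b$, and define

$$\phi(A)=h(S_A+\tilde Z)-h(\tilde Z).$$

The inputs are independent, so $0\le\phi(A)\le NC(b|A|P)$.

Let $A_t$ contain each user independently with probability $t$, and put $\Phi(t)=E\phi(A_t)$. This is a polynomial with $\Phi(0)=0$. By Jensen's inequality, $\Phi(t)\le NC(btKP)$. Its derivative is

$$\Phi'(t)=\sum_iE\big[\phi(A_t\cup\{i\})-\phi(A_t\setminus\{i\})\big]=\sum_iE\,I\big(X_i;X_i+S_{A_t\setminus\{i\}}+\tilde Z\big). \tag{12}$$

Here each mutual information is computed for a fixed set and then averaged.

Take a probability vector $(t_1,\dots,t_b)$. Place each user independently in one of $b$ groups, choosing group $A^l$ with probability $t_l$. For every resulting partition, we may write

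$$Y_i=\sum_{l=1}^b\big(X_i+S_{A^l\setminus\{i\}}+\tilde Z_l\big),$$

where the $\tilde Z_l$ are independent copies of $\tilde Z$. Apply (6), sum over $i$, and average over the partition. By (12),

$$\sum_iI(X_i;Y_i)\le\sum_{l=1}^b\Phi'(t_l). \tag{13}$$

We now randomize the $t_l$. It is known that there exist $\theta_1,\dots,\theta_b$, each uniform on $[0,1]$, whose sum is always $b/2$ [15]. Explicitly, take a uniform $\theta$ and use pairs $(\theta,1-\theta)$. If $b$ is odd, also use one triple, equal to $(\theta,\theta+\frac12,1-2\theta)$ for $\theta<\frac12$ and to $(\theta,\theta-\frac12,2-2\theta)$ otherwise.

With $t_l=2\theta_l/b$, each term on the right of (13) has mean $\frac b2\Phi(2/b)\le\frac b2NC(2KP)$. Fano's inequality now gives

$$C_\Sigma\le\frac{b^2}2\,C(2KP). \tag{14}$$

### B. Sparse Inputs

In (9), let $U_j$ be Bernoulli with parameter $\lambda/K$. As $K\to\infty$, both $S$ and $V$ converge in law to a Poisson variable $\Pi$ of mean $\lambda$. The mean and variance of $V$ tend to $\lambda$.

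We have $I(U_1;V)\ge\frac\lambda K\mathrm{KL}(S+b\,\|\,V)$, where $\mathrm{KL}$ is the relative entropy between the two laws. By lower semicontinuity,

$$\liminf_{K\to\infty}KI(U_1;V)\ge\lambda\,\mathrm{KL}(\Pi+b\,\|\,\Pi)=\lambda\sum_{k=1}^bE\log\frac{\Pi+k}\lambda. \tag{15}$$

The right side is at least $b\lambda\log(1/\lambda)$. By (8), $\limsup_K H(V)\le\lambda\log(1/\lambda)+(1+\lambda)\log(1+\lambda)$. The ratio of these two bounds tends to $b$ as $\lambda\to0$.

For large $b$, a large $\lambda$ is better. The variational formula for relative entropy, with the test function $x\mapsto x\log(1+b/\lambda)$, gives

$$\mathrm{KL}(\Pi+b\,\|\,\Pi)\ge(\lambda+b)\log(1+b/\lambda)-b\ge\frac{b^2}{2(\lambda+b)}.$$

Take $\lambda=b\log b$ and bound $H(V)$ by (7). Together, the two choices of $\lambda$ give the value

$$\ell(b)=\max\Big\{b,\ \frac{b^2\log b}{(1+\log b)\log\big(2\pi e(b\log b+1)\big)}\Big\}.$$

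Lemma 1 and (14) now prove the following theorem.

*Theorem 1:* Let $b\ge2$ be an integer. Then $C_\Sigma\le\frac{b^2}4\log(1+2KP)$ for all $K$ and $P$. Moreover,

$$\ell(b)\le\lim_{K\to\infty}D_K(b)\le\frac{b^2}2,\qquad\liminf_{K\to\infty}D^s_K(b)\ge\ell(b)-1.$$

In particular, $\lim_{K\to\infty}D_K(2)=2$.

*Remark 1:* Time division achieves $C(b^2KP)$. No scheme can beat it by more than the factor $b^2/2$, whatever $K$ and $P$ are. The bound (14) is also asymptotically tight as $P\to0$, since Gaussian inputs achieve $KC\big(b^2P/(1+(K-1)P)\big)$.

*Remark 2:* At finite power, the effect persists near the integers. Let $b$ be real and let $a\ge2$ be an integer. In (6), add one observation consisting of $(b-a)X_i$ and half of the noise variance. The same proof gives $C_\Sigma\le\frac{a^2}2C(4KP)+KC(2(b-a)^2P)$.

## V. OTHER RATIONAL GAINS

### A. Removing the Noise

Call independent integer-valued random vectors $X_1,\dots,X_K$ of finite entropy *balanced* if $H(\sum_jc_jX_j)$ is invariant under permutations of the rational coefficients $c_j$. For such a family, define

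$$f(m)=H(X_1+\dots+X_m),\qquad r(a;m,l)=\rho(aS_A,S_{A'}),$$

where $A,A'$ are any disjoint sets of sizes $m,l$. Put

$$g=r(b;1,K-1),\qquad\Delta=f(K-1)-f(1).$$

We pass from a code to a balanced family by rounding, as in [4], and then symmetrizing. Let $\bar X_j=\lfloor X_j^N\rfloor$ and $V_i=b\bar X_i+\sum_{j\ne i}\bar X_j$. The vector $E_i=Y_i^N-V_i$ is the noise plus an independent vector with entries bounded by $|b|+K$. Hence

$$I(X_i^N;Y_i^N)\le I(X_i^N;V_i)+h(E_i)-h(Z_i^N)\le I(\bar X_i;V_i)+NC\big((|b|+K)^2\big). \tag{16}$$

Applying (7) to the coordinates of $qV_i$ gives $H(V_i)\le N(\frac12\log P+O(1))$ for $P\ge1$. The constant depends only on $K$ and $b$.

For each permutation $\sigma$ of the users, take an independent copy $(\bar X_j^\sigma)_j$ of the rounded inputs. The concatenated vectors $X_j=(\bar X^\sigma_{\sigma(j)})_\sigma$ are balanced. For this family, $g/K!$ is the average of $I(\bar X_i;V_i)$ over $i$, and $(g+f(K-1))/K!$ is the average of $H(V_i)$.

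Since $g\le f(1)$, we have $g+f(K-1)\ge2g+\Delta$. Combining this with (16) and Fano's inequality gives the next lemma.

*Lemma 2:* Let $\kappa>0$. If $g\le\kappa\Delta$ for every balanced family, then $D_K(b)\le K\kappa/(1+2\kappa)$.

### B. Integer Multiples of a Short Sum

By (3), the increments $f(k+1)-f(k)$ are nonincreasing. For $1\le k\le K-2$, the $k$th increment is therefore at most $\Delta/k$. By (4),

$$r(1;m,k)\le m\Delta/k\qquad(1\le k\le K-2,\ m+k\le K). \tag{17}$$

Let $a\ne0$ be an integer, and suppose that $m+l\le K$ and $|a|\sqrt{m/l}\le1/4$. Put $k=\lceil\sqrt{ml}\rceil$ and $l'=\lceil l/2\rceil$. Then $|a|k\le2|a|\sqrt{ml}\le l/2$, so $|a|k+l'\le l$. In particular, $k,l'\le K-2$. Now

$$\begin{aligned}
r(a;m,l)&\le r(|a|;m,|a|k)+r(1;|a|k,l')&&\text{by (3) and (5)}\\
&\le|a|\,r(1;m,k)+r(1;|a|k,l')&&\text{by (6)}\\
&\le|a|\Big(\frac mk+\frac k{l'}\Big)\Delta\le5|a|\sqrt{m/l}\;\Delta&&\text{by (17).}
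\end{aligned}$$

The case $a=0$ is trivial, so we have shown the following.

*Lemma 3:* Let $a$ be an integer, $m,l\ge1$ and $m+l\le K$. If $a^2m/l\le\epsilon^2$ with $0<\epsilon\le1/4$, then $r(a;m,l)\le5\epsilon\Delta$.

### C. Non-integer Gains

Fix $b=p/q$ with $q\ge2$, and let $K$ be large.

For achievability, let $U_j$ be uniform on $\{0,\dots,q-1\}$ in (9). Since $qV\equiv pU_1\pmod q$, the output $V$ determines $U_1$, and $I(U_1;V)=\log q$. By (7), $H(V)\le\frac12\log K+O(1)$. Hence $d\ge2\log q/(\log K+O(1))$.

For the converse, take a balanced family and put $S=X_2+\dots+X_K$. We build a sequence whose entropy increases by almost $g$ at each step, yet does not exceed $H(S)$ by much. Let $X^{(0)},X^{(1)},\dots$ be independent copies of $X_1$, and define

$$F_0=0,\qquad F_{j+1}=qF_j+pX^{(j)}.$$

Let $s$ be the largest integer with $|p|q^{s+1}\le\sqrt{K-1}/\log K$. For $1\le j\le s+1$, (4) and Lemma 3 give

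$$\rho(F_j,S)\le\sum_{i=0}^{j-1}r(pq^i;1,K-1)\le\frac{5|p|q^j}{\sqrt{K-1}}\,\Delta. \tag{18}$$

By scaling and (5),

$$H(F_{j+1})-H(F_j)=\rho(bX_1,F_j)\ge g-\rho(F_j,S). \tag{19}$$

Sum (19) over $1\le j\le s$. We have $H(F_1)=f(1)$ and $H(F_{s+1})\le H(F_{s+1}+S)=f(K-1)+\rho(F_{s+1},S)$. With (18), this yields

$$sg\le\Delta+\sum_{j=1}^{s+1}\rho(F_j,S)\le\Big(1+\frac{10}{\log K}\Big)\Delta.$$

Since $s=\log K/(2\log q)-O(\log\log K)$, Lemmas 1 and 2 give matching bounds.

*Theorem 2:* Fix $b=p/q$ in lowest terms, with $q\ge2$. As $K\to\infty$, both $D_K(b)$ and $D_K^s(b)$ equal

$$\frac{2K\log q}{\log K}\Big(1+O\Big(\frac{\log\log K}{\log K}\Big)\Big),$$

where the implied constant depends on $b$.

### D. Negative Integer Gains

Let $b$ be a negative integer, and let $U_j$ be Bernoulli with parameter $1/K$ in (9). The event $V<0$ forces $U_1=1$, and its probability is at least $\frac1K(1-\frac1K)^{K-1}\ge\frac1{eK}$. On this event, the posterior of $U_1$ has relative entropy $\log K$ from the prior. Thus $I(U_1;V)\ge\log K/(eK)$. By (8), $H(V)\le H(U_1)+H(S)\le3\log2$. Hence $Kd\ge\frac16\log K$.

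Conversely, if $K-1\ge16b^2$, Lemmas 2 and 3 give $D_K(b)\le5|b|K/\sqrt{K-1}$. For smaller $K$, this bound exceeds $K$ and holds trivially. We arrive at the following theorem.

*Theorem 3:* For every negative integer $b$ and every $K\ge3$,

$$\tfrac16\log K-\tfrac32\le D_K^s(b)\le D_K(b)\le7|b|\sqrt K.$$

*Remark 3:* The achievable expressions in [1] depend only on $b^2$. The true degrees of freedom also depend on the sign, since $D_K(2)\le2$ while $D_K^s(-2)\to\infty$.

## VI. GAINS THAT VARY WITH $K$

Let $M=\max\{q,|p|/\sqrt K\}$ and $\tau=2\log M/\log K$. No constant or threshold in this section depends on $p$ or $q$.

### A. Achievability

Suppose that $M\ge2$, and let $U_j$ be uniform on $\{0,\dots,\lfloor M\rfloor-1\}$ in (9). Then $\operatorname{Var}S\le KM^2/12$, so $H(S)\le\log M+\frac12\log K+O(1)$.

If $M=q$, then $V$ determines $U_1$. Otherwise $\operatorname{Var}S\le p^2/12$, and $qV=pU_1+qS$ determines $S$ modulo $|p|$. In that case, $H(U_1\mid V)\le H(\lfloor S/|p|\rfloor)=O(1)$ by (7). In both cases, $I(U_1;V)\ge\log M-O(1)$. Therefore

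$$1-2d=\frac{H(S)-I(U_1;V)}{H(S)+I(U_1;V)}\le\frac{1+O(1/\log K)}{1+2\tau}. \tag{20}$$

If $M<2$, then $\tau=O(1/\log K)$, and the bound on $1-2d$ in (20) holds with the trivial value $d=0$.

### B. Upper Bound

Take a balanced family. Fix an integer $J\ge2$, put $\epsilon=J^{-2}$, and let $K$ be large in terms of $J$. Let $B$ be the largest integer for which $\Lambda=J^4B^2+1$ satisfies $\Lambda^{J+1}\le K/4$. Thus $B=\Theta_J(K^{1/(2J+2)})$.

*1) Choosing a Scale:* Since $f$ is nondecreasing, some $j\in\{1,\dots,J\}$ satisfies $f(\Lambda^{j+1})-f(\Lambda^j)\le\Delta/J$. Put $m=\Lambda^j$ and $m'=J^4B^2m$, so that $m+m'=\Lambda^{j+1}$. This choice and Lemma 3 give

$$r(1;m',m)\le\Delta/J,\qquad r(a;m,m')\le5\epsilon\Delta\quad\text{for integers }|a|\le B. \tag{21}$$

*2) The Cost of a Digit:* Let $p'$ be an integer, and let $s\ge1$ be an integer with $|p'|,q<B^s$. We claim that

$$r(p'/q;m,m)\le s\,(1/J+15\epsilon)\,\Delta. \tag{22}$$

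The proof expands the coefficients in digits, a device used for sums of dilates in [16].

Let $T,T',G$ be sums over disjoint sets of sizes $m,m,m'$. Let $F=\sum_{k=0}^{s-1}B^kG_k$, where the $G_k$ are fresh independent copies of $G$. By (5) and (21),

$$\rho(BG,G)\le\rho(BG,BT)+\rho(BT,G)\le(1/J+5\epsilon)\Delta.$$

Add the terms of $F$ one at a time. By (3), each term after the first raises the entropy by at most $\rho(BG,G)$. Since $H(G)\le f(m+m')\le f(m)+\Delta/J$, we get

$$H(F)\le f(m)+s(1/J+5\epsilon)\Delta.$$

Write $p'=\sum_{k<s}a_kB^k$ with integers $|a_k|<B$. By (6) and (21),

$$\rho(p'T,F)\le\sum_{k<s}\rho(a_kB^kT,B^kG_k)\le5s\epsilon\Delta.$$

The same bound holds for $\rho(qT',F)$. By (4),

$$H(p'T+qT')\le H(p'T+qT'+F)\le H(F)+10s\epsilon\Delta.$$

Subtracting $f(m)$ proves (22).

*3) Reducing the Numerator:* Let $u$ be the largest integer in $[1,B]$ that is coprime to $q$. Choose an integer $0\le a<u^J$ with $qa\equiv p\pmod{u^J}$, and put $p'=(p-qa)/u^J$. Then

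$$b=a+u^Jp'/q,\qquad\max\{|p'|,q\}\le M\big(1+\sqrt K/u^J\big). \tag{23}$$

Let $l=\lfloor(K-1)/2\rfloor$, so that $l\ge\Lambda^{J+1}$ and $1+2m+l\le K$. By (3) and (6), $g\le r(a;1,l)+r(u^Jp'/q;1,l)$. Apply (5) twice to the second term, passing through $u^{J-j}(p'/q)T$ and $u^{J-j}T'$. This gives

$$g\le r(a;1,l)+r(u^j;1,m)+r(p'/q;m,m)+r(u^{J-j};m,l). \tag{24}$$

If $p'=0$, that second term vanishes and (24) is immediate.

The ratios $a^2/l$, $u^{2j}/m$ and $u^{2(J-j)}m/l$ are all at most $\epsilon^2$. Lemma 3 and (22) therefore yield

$$g\le\Big[s\Big(\frac1J+\frac{15}{J^2}\Big)+\frac{15}{J^2}\Big]\Delta,\qquad s=1+\big\lfloor\log_B\max\{|p'|,q\}\big\rfloor. \tag{25}$$

*4) Counting Digits:* Recall that $\sqrt K=O_J(B^{J+1})$. If $u>B/2$, then $1+\sqrt K/u^J\le B^2$ for large $K$, and (23) gives $s\le\log_BM+3$.

If $u\le B/2$, every prime in $(B/2,B]$ divides $q$. By the prime number theorem, $\log M\ge\log q\ge B/3$ for large $K$. Hence (23) gives $s\le\log_BM+J+3\le(1+1/J)\log_BM$.

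Finally, $\log_BM\le(J+2)\tau$ for large $K$. In both cases, (25) becomes $g\le\kappa\Delta$ with

$$\kappa=(1+c/J)\tau+c/J$$

for an absolute constant $c$. By Lemma 2,

$$1-\frac{2D_K(b)}K\ge\frac1{1+2\kappa}\ge\frac1{(1+2c/J)(1+2\tau)}.$$

Since $J$ is arbitrary, this matches (20). Together with Lemma 1, it proves our last theorem.

*Theorem 4:* As $K\to\infty$, uniformly over all nonzero rationals $b=p/q$ in lowest terms,

$$\frac K2-D_K(b)=\frac{(1+o(1))\,K}{2(1+2\tau)},\qquad\frac{D^s_K(b)}K=\frac\tau{1+2\tau}+o(1),$$

where $\tau=2\log\max\{q,|p|/\sqrt K\}/\log K$.

*Remark 4:* For integer gains $b=K^{\gamma+o(1)}$, the degrees of freedom per user tend to $0$ if $\gamma\le\frac12$, and to $(2\gamma-1)/(4\gamma-1)$ if $\gamma>\frac12$. This holds with or without secrecy.

*Remark 5:* Suppose that $b$ or $1/b$ is a positive integer, that $K\to\infty$, and that $|\log b|/\log K\to\infty$. The gap to $K/2$ is then asymptotic to $\frac K2\cdot\frac{\log K}{4|\log b|}$. The three-user nested lattice scheme of [1] has a gap of the same form, $\frac32\cdot\frac{\log2}{4|\log b|}$, as $b\to0$ or $\infty$. Theorem 4 shows that the factor $4$ is the best possible at these gains when there are many users.

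## VII. CONCLUSION

With many users, the degrees of freedom of the symmetric interference channel depend strongly on the arithmetic of the direct gain. They are bounded at positive integers and asymptotic to $2K\log q/\log K$ at non-integer rationals. In the latter case, secrecy does not change the leading term.

Three questions remain open. For negative integers, we have not determined the order of growth between $\log K$ and $\sqrt K$. For integers $b\ge3$, our bounds on $\lim_KD_K(b)$ do not meet, and they differ by a factor of order $\log b$ when $b$ is large. For $b=2$, we know only that the limit points of $D_K^s(2)$ lie in $[1,2]$.
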